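# NEARLY OPTIMAL DISCRETIZATION OF STOCHASTIC CONVEX FEASIBILITY PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Consider a system $g(\omega,x)\le 0$, a.e., of convex 1-Lipschitz inequalities which has a solution in a given bounded closed convex subset $K$ of a separable Banach space. We ask how many inequalities must be inspected in order to satisfy, up to a tolerance $\gamma$, all of them except a set of expected measure $\alpha<1/6$. We prove that the answer is $d_K(\gamma)/\alpha$, where $d_K$ is the shattering dimension of $K$ with respect to linear functionals, up to absolute constants, a factor 4 in $\gamma$, and a factor logarithmic in $\operatorname{diam}K/\gamma$. The upper bound is attained by averaging arbitrary solutions of random finite subsystems. It requires no compactness, reflexivity or smoothness. When $d_K(\gamma)$ is of order $\gamma^{-r}$, we remove the logarithm for $r>1$ and find the exact order of the optimal mean constraint violation for $r\ne1$. We compute the resulting rates for Lebesgue and Sobolev balls and for monotone functions in the uniform norm.

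## 1. INTRODUCTION

Let $(\Omega,\mathcal A,\mu)$ be a probability space, $X$ a separable real Banach space, and $K\subset X$ a bounded closed convex set of diameter $\Delta>0$. We study the *stochastic convex feasibility problem* of finding $x\in K$ with

$$g(\omega,x)\le0,\quad\text{a.e.},\tag{1}$$

where $g:\Omega\times K\to\mathbb R$ has the following properties:

$(A1)$ The functions $g(\cdot,x)$ are measurable;

$(A2)$ The functions $g(\omega,\cdot)$ are convex and 1-Lipschitz on $K$;

$(A3)$ Some $z\in K$ satisfies (1).

The quality of a point $x$ is described by the *measure of violated constraints* and by the *mean violation*,

$$v_\gamma(x)=\mu\{\omega:g(\omega,x)\ge\gamma\},\qquad V(x)=\int_\Omega\max[0,g(\omega,x)]\,d\mu(\omega)=\int_0^\infty v_\gamma(x)\,d\gamma .$$

Butnariu and Resmerita [5] treated (1) in uniformly convex and smooth spaces by averaging Bregman projections onto half spaces which contain the constraint sets. Their hypotheses imply $(A2)$ on every ball, after removing a null set and dividing $g$ by a constant. They obtained $V(x^k)\to0$ under additional conditions, including convexity of the Bregman distance from some solution. Each step of their method involves all the constraints. They accept this cost because discretization is unstable: a solution of a finite subsystem may be a poor solution of (1).

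This leaves open whether (1) can be discretized reliably, and how many constraints are needed. We answer both questions, up to the factors mentioned in the abstract, for every $K$ and every norm.

The procedure we analyze is the *Averaged Discretization Method (ADM)*. A *solver* is a sequence of measurable maps $S_n:\Omega^n\to K$, $n\ge0$, such that $S_n(\omega_1,\dots,\omega_n)$ satisfies the constraints indexed by $\omega_1,\dots,\omega_n$, for almost every $n$-tuple. Fix any solver and draw $\omega_1,\dots,\omega_N$ independently from $\mu$. For $A\subseteq\{1,\dots,N\}$, let $x_A=S_{|A|}((\omega_i)_{i\in A})$, with the indices in increasing order, and put

$$x^N=2^{-N}\sum_{A\subseteq\{1,\dots,N\}}x_A.\tag{2}$$

Solvers with tolerance $\eta>0$ are covered by applying our results to $g-\eta$. They always exist: take the first admissible term of a fixed dense sequence in $K$.

The relevant invariant of $K$ involves only linear functionals. We say that $\xi_1,\dots,\xi_n$ in the unit ball of $X^*$ are *$\gamma$-shattered* if there are real numbers $s_1,\dots,s_n$ and points $x_\varepsilon\in K$, $\varepsilon\in\{-1,1\}^n$, such that

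$$\varepsilon_i(\langle\xi_i,x_\varepsilon\rangle-s_i)\ge\gamma\quad\text{for all } i\text{ and }\varepsilon.\tag{3}$$

Let $d_K(\gamma)\in\{0,1,\dots,\infty\}$ be the supremum of such $n$. This is the scale-sensitive dimension of [13] and [1]. Our main result is

$$\mathbb E\,v_\gamma(x^N)\le C\,\frac{d_K(\gamma/4)\log(1+2\Delta/\gamma)}{N+1}\qquad\text{for all }\gamma>0 .$$

No method which inspects $N$ constraints, however it chooses them, can guarantee less than $\frac16\min\{1,d_K(\gamma)/(N+1)\}$.

The finite dimensional prototype is the scenario theorem of Calafiore and Campi [6]. In $\mathbb R^n$, a suitably selected solution of $N$ sampled constraints violates a set of expected measure at most $n/(N+1)$. With a tolerance, covering arguments such as those in [16] replace $n$ by a metric entropy, but they need compactness. For *affine* constraints, uniform convergence theory [1] controls every solution of the sampled system in terms of $d_K$. For convex constraints this fails [20], [10], and the worst-case sample size for empirical minimizers grows with the dimension [7]. Mirror descent has dimension-free guarantees, but they depend on martingale type [22] and are at best of order $N^{-1/2}$. Ivanov's Helly theorem [12] gives approximate common points in spaces of nontrivial type, but it uses the whole family of sets.

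We know of no earlier bound of order $d_K/N$, even up to logarithms, for general convex constraints. For a Sobolev ball in $\mathcal L^2$ whose ratio of smoothness to dimension is $s$, our bound gives accuracy $N^{-s-1/2}$, up to logarithms, outside any prescribed fraction of the constraints. A single discretization guarantees no better than $N^{-s}$. For monotone functions in the uniform norm, which form a set that is not even weakly compact, it gives accuracy $(\log N)/N$.

Formula (2) is a form of Breiman's bagging [4], whose stability in Hilbert and some Banach spaces is studied in [21]. The arguments closest to ours are those of Montasser [17] and of Hanneke and Shaeiri [11], who analyze bagged majority votes in robust classification. As in [11], we use all subsamples and fix one witness for each leave-one-out error. Our witnesses are outer half spaces, as in [5].

A majority vote, however, does not produce a point of $K$. An average does, but it can be displaced by a fraction $\gamma/\Delta$ of its terms, so direct counting can lose a factor $\Delta/\gamma$. The main step of this paper, Lemmas 2.4–2.6, uses the convexity of $K$ to reduce this loss to a logarithm.

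Our results count inspected constraints rather than arithmetic operations, and they hold in expectation. The subsystems in (2) can be solved in parallel, and Subsection 3.2 shows how to avoid solving all of them.

## 2. ERROR ANALYSIS OF THE ADM

**2.1.** Throughout this section $(A1)$–$(A3)$ are in force. Logarithms are natural, and $\varepsilon$ denotes a vector of independent uniform random signs. An *$N$-constraint method* knows $K$ and $\mu$ and chooses at most $N$ nodes $\omega$, possibly adaptively and at random. It is given the whole function $g(\omega,\cdot)$ at each node, and it returns a point of $K$.

**Theorem.** *Let $N\ge0$ and $\gamma>0$.*

*(I) There is an absolute constant $C$ such that, for every solver, the ADM satisfies*

$$\mathbb E\,v_\gamma(x^N)\le\frac{C}{N+1}\,d_K(\gamma/4)\log\Big(1+\frac{2\Delta}\gamma\Big).\tag{4}$$

*(II) For every solver, the ADM also satisfies*

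$$\mathbb E\,v_\gamma(x^N)\le\frac5{N+1}\int_1^\infty d_K(s\gamma/4)\log(8s^2)\,ds.\tag{5}$$

*(III) Let $\mu$ be the Lebesgue measure on $[0,1)$. For every $N$-constraint method there is a system of affine inequalities satisfying $(A1)$–$(A3)$ on which its output $\hat x$ has*

$$\mathbb E\,v_\gamma(\hat x)\ge\frac16\min\Big\{1,\frac{d_K(\gamma)}{N+1}\Big\}.\tag{6}$$

The proof is divided into the lemmas of Subsections 2.2–2.8.

**2.2.** We first pass from convex constraints to half spaces. A *$\gamma$-configuration of size $k$* consists of affine functions $\ell_1,\dots,\ell_k$ on $X$, whose linear parts have norm at most one, and a map $w:\{-1,1\}^k\to K$ such that, for each $i$,

$$\ell_i(w(\varepsilon))\le0\ \text{ whenever }\varepsilon_i=-1,\qquad \mathbb E[\ell_i(w(\varepsilon))\mid\varepsilon_i=1]\ge\gamma.\tag{7}$$

Each $\ell_i$ then takes on $K$ a value at most $0$ and a value at least $\gamma$. Hence, if $k\ge1$,

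$$\gamma\le\Delta\quad\text{and}\quad|\ell_i|\le\Delta\ \text{ on }K.\tag{8}$$

Let $k(\gamma)$ be the supremum of the sizes of $\gamma$-configurations, size zero being allowed.

**Lemma.** *For every solver, $\mathbb E\,v_\gamma(x^N)\le k(\gamma)/(N+1)$.*

**Proof.** Draw $n=N+1$ independent nodes and define $x_A$ for all $A\subseteq\{1,\dots,n\}$. Let $p_i$ be the average of the $x_A$ with $i\notin A$. The pair $(\omega_i,p_i)$ has the same law as $(\omega_{N+1},x^N)$. Also, $g$ is jointly measurable by $(A1)$, $(A2)$ and separability. Therefore

$$n\,\mathbb E\,v_\gamma(x^N)=\mathbb E|I|,\qquad I:=\{i:g(\omega_i,p_i)\ge\gamma\}.$$

Fix nodes for which every $x_A$ solves its subsystem. It suffices to show that $|I|\le k(\gamma)$.

For $i\in I$, the set $Q_i=\{x\in K:g(\omega_i,x)\le0\}$ is nonempty and convex. By $(A2)$, its distance from $p_i$ is at least $\gamma$. The Hahn–Banach theorem gives an affine function $\ell_i$, with linear part of norm one, such that $\ell_i\le0$ on $Q_i$ and $\ell_i(p_i)\ge\gamma$.

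For $\varepsilon\in\{-1,1\}^n$ put $A(\varepsilon)=\{j:\varepsilon_j=-1\}$. Let $w$ be the conditional expectation of $x_{A(\varepsilon)}$ given $(\varepsilon_i)_{i\in I}$. It takes values in $K$, and it lies in $Q_i$ when $\varepsilon_i=-1$. Moreover, $\mathbb E[w\mid\varepsilon_i=1]=p_i$. Thus (7) holds for all $i\in I$. □

**2.3.** We shall find shattered functionals by counting. A set $H\subseteq\{-1,0,1\}^n$ *shatters* $J\subseteq\{1,\dots,n\}$ if every element of $\{-1,1\}^J$ is the restriction of an element of $H$. Let $\operatorname{sh}(H)$ be the number of shattered sets, the empty set being counted when $H\neq\emptyset$. If all shattered sets have at most $d$ elements, then

$$\operatorname{sh}(H)\le\sum_{j\le d}\binom nj\le\theta^{-d}(1+\theta)^n\le\theta^{-d}e^{\theta n},\qquad0<\theta\le1.\tag{9}$$

The next proof is a weighted form of Pajor's induction [18], which is used for partial sign patterns in [2].

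**Lemma.** *If $a_1,a_{-1}\ge0$ and $a_1+a_{-1}=1$, then*

$$\Phi(H):=\mathbb E\max_{h\in H}\prod_{i=1}^n\big(a_{\varepsilon_i}+\mathbf 1_{\{h_i=\varepsilon_i\}}\big)\le\operatorname{sh}(H),$$

*where a maximum over the empty set is zero.*

**Proof.** For $n=0$ there is equality. For $n\ge1$, let $H'$ consist of the restrictions of the elements of $H$ to the first $n-1$ coordinates. Let $H_\pm$ consist of the restrictions of those with $h_n=\pm1$. Expanding the last factor and using induction gives

$$\Phi(H)\le\tfrac12\big[\Phi(H')+\Phi(H_+)+\Phi(H_-)\big]\le\tfrac12\big[\operatorname{sh}(H')+\operatorname{sh}(H_+)+\operatorname{sh}(H_-)\big].$$

Every set shattered by $H'$, $H_+$ or $H_-$ is shattered by $H$. If $J$ is shattered by both $H_+$ and $H_-$, then $H$ also shatters $J\cup\{n\}$. Thus both $\operatorname{sh}(H')$ and $\operatorname{sh}(H_+)+\operatorname{sh}(H_-)$ are at most $\operatorname{sh}(H)$. □

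**2.4.** The conditional mean in (7) may be a small difference of large positive and negative parts. We now replace $w$ by a map for which the correlation with $\varepsilon_i$ controls the absolute mean, for all $i$ at once. The first half of the proof is the contraction argument of [14], with a penalty term as in [15].

**Lemma.** *For every $\gamma$-configuration of size $k\ge1$ there is a map $u:\{-1,1\}^k\to K$ such that the functions $u_i=\ell_i\circ u$ and the numbers $b_i=\mathbb E[\varepsilon_iu_i]$ satisfy*

$$\mathbb E|u_i|+\gamma\le3b_i,\qquad b_i\ge\gamma/2,\qquad i=1,\dots,k.\tag{10}$$

**Proof.** Let $P\subseteq K$ be the convex hull of the range of $w$, which is compact. Put $\varphi(t)=t$ for $t\ge0$ and $\varphi(t)=t/3$ for $t<0$. Then $\varphi(t)-|t|/3=2t/3$ for all $t$, and $-\varphi(t)-|t|/3=0$ for $t\le0$. Thus (7) gives

$$\mathbb E\big[\varepsilon_i\varphi(\ell_i(w))-\tfrac13|\ell_i(w)|\big]\ge\gamma/3 .$$

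Consequently, for every probability vector $(\lambda_1,\dots,\lambda_k)$,

$$\mathbb E\max_{x\in P}\sum_i\lambda_i\big[\varepsilon_i\varphi(\ell_i(x))-\tfrac13|\ell_i(x)|\big]\ge\gamma/3.\tag{11}$$

Since $\varphi$ is 1-Lipschitz, every continuous $F:P\to\mathbb R$ satisfies

$$\begin{aligned}\sum_{\sigma=\pm1}\max_P(F+\sigma\lambda_i\,\varphi\circ\ell_i)&\le\max_{x,x'\in P}\big[F(x)+F(x')+\lambda_i|\ell_i(x)-\ell_i(x')|\big]\\&=\sum_{\sigma=\pm1}\max_P(F+\sigma\lambda_i\ell_i).\end{aligned}$$

The equality follows from the symmetry between $x$ and $x'$. Applying this for one $i$ at a time, with the other signs fixed, we see that (11) remains true when $\varphi$ is replaced by the identity. In other words, the function

$$\Psi(\lambda,u)=\sum_i\lambda_i\,\mathbb E\big[\varepsilon_i\ell_i(u(\varepsilon))-\tfrac13|\ell_i(u(\varepsilon))|\big]$$

satisfies $\min_\lambda\max_u\Psi\ge\gamma/3$, where $u$ runs over the maps $\{-1,1\}^k\to P$.

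Both variables range over finite dimensional compact convex sets, and $\Psi$ is continuous, linear in $\lambda$ and concave in $u$. By the minimax theorem, a single $u$ has $\Psi(\lambda,u)\ge\gamma/3$ for all $\lambda$. This is the first inequality in (10). The second follows because $b_i\le\mathbb E|u_i|$. □

**2.5.** Next we show that a bounded function becomes almost constant, *relative to its absolute mean*, when all but a small fraction of its variables are averaged out. The fraction that can be kept depends only logarithmically on the bound. The entropy estimate in the proof is Shearer's inequality [8].

**Lemma.** *Let $f:\{-1,1\}^m\to[-\Delta,\Delta]$ and $\Lambda=\log(1+2\Delta/\gamma)$. Let $S$ be a random set, independent of $\varepsilon$, which contains each index independently with probability $\delta$. Write $f^S$ for the average of $f$ over the variables outside $S$. Then*

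$$\mathbb E_S\,\mathbb E_\varepsilon\,|f^S-\mathbb Ef|\le(\mathbb E|f|+\gamma)\sqrt{2\delta\Lambda}.$$

**Proof.** Write $f=f_1-f_2$, where $f_1=\max(f,0)+\gamma/2$ and $f_2=\max(-f,0)+\gamma/2$. Since $\mathbb Ef_1+\mathbb Ef_2=\mathbb E|f|+\gamma$, it suffices to prove that

$$\mathbb E_S\,\mathbb E_\varepsilon|q^S-1|\le\sqrt{2\delta\Lambda}\qquad\text{for }q=f_j/\mathbb Ef_j,\ j=1,2 .$$

The function $q$ is the density of a random vector $Z$ with respect to the uniform measure, and $q\le1+2\Delta/\gamma$. With $\mathsf H$ denoting Shannon entropy, put $c_l=\log2-\mathsf H(Z_l\mid Z_1,\dots,Z_{l-1})$. The chain rule gives $\sum_lc_l=\mathbb E[q\log q]\le\Lambda$.

For fixed $S$, the function $q^S$ is the density of $(Z_l)_{l\in S}$. Conditioning on fewer variables does not decrease entropy, so

$$\mathbb E_\varepsilon[q^S\log q^S]=|S|\log2-\mathsf H\big((Z_l)_{l\in S}\big)\le\sum_{l\in S}c_l .$$

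The mean of the right hand side over $S$ is at most $\delta\Lambda$. Pinsker's inequality [9] states that $(\mathbb E_\varepsilon|q^S-1|)^2\le2\,\mathbb E_\varepsilon[q^S\log q^S]$, and Jensen's inequality completes the proof. □

**2.6.** The following result, together with Lemma 2.2, proves statement (I).

**Lemma.** *We have $k(\gamma)\le5\cdot10^4\,d_K(\gamma/4)\log(1+2\Delta/\gamma)$.*

**Proof.** We may assume that $d=d_K(\gamma/4)$ is finite. Take a $\gamma$-configuration of size $k\ge1$, let $u$, $u_i$ and $b_i$ be given by Lemma 2.4, and put $s_i=\mathbb Eu_i$. Then

$$\mathbb E[u_i\mid\varepsilon_i]=s_i+\varepsilon_ib_i .$$

Let $\delta=1/(1152\Lambda)$, which is less than one by (8). Choose $S\subseteq\{1,\dots,k\}$ as in Lemma 2.5. The partial average $u^S$ takes values in $K$, and $\ell_i(u^S)=u_i^S$.

Condition on $i\in S$. By (8), Lemma 2.5 applies to each of the two functions of $k-1$ variables obtained from $u_i$ by fixing $\varepsilon_i$. Averaging the two estimates and using (10), we get

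$$\mathbb E\big[\,|u_i^S-s_i-\varepsilon_ib_i|\ \big|\ i\in S\big]\le(\mathbb E|u_i|+\gamma)\sqrt{2\delta\Lambda}\le\frac{3b_i}{24}=\frac{b_i}8 .$$

Since $b_i/2\ge\gamma/4$, Markov's inequality yields

$$\mathbb P\big(\varepsilon_i(u_i^S-s_i)\ge\gamma/4\ \big|\ i\in S\big)\ge\tfrac34.\tag{12}$$

For $x\in K$, let $h_i(x)$ be $1$ if $\ell_i(x)\ge s_i+\gamma/4$, let it be $-1$ if $\ell_i(x)\le s_i-\gamma/4$, and let it be $0$ otherwise. Put $H_S=\{(h_i(x))_{i\in S}:x\in K\}$. By the definition of $d_K$, every set shattered by $H_S$ has at most $d$ elements.

For fixed $S$, apply Lemma 2.3 with $a_1=a_{-1}=1/2$, and bound the maximum from below by choosing $x=u^S(\varepsilon)$. Jensen's inequality gives

$$\log\operatorname{sh}(H_S)\ge\sum_{i\in S}\mathbb E_\varepsilon\log\big(\tfrac12+\mathbf 1_{\{h_i(u^S(\varepsilon))=\varepsilon_i\}}\big).$$

Averaging over $S$ and using (12), we obtain

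$$\mathbb E_S\log\operatorname{sh}(H_S)\ge\delta k\big(\tfrac34\log\tfrac32-\tfrac14\log2\big)\ge0.13\,\delta k .$$

On the other hand, (9) with $\theta=0.03$ bounds the left hand side by $4d+0.03\,\delta k$. Hence $k\le40d/\delta=46080\,\Lambda d$. □

**2.7.** Statement (II) follows from Lemma 2.2 and a direct count, which is effective when $d_K$ decreases quickly.

**Lemma.** *We have $k(\gamma)\le5\int_1^\infty d_K(s\gamma/4)\log(8s^2)\,ds$.*

**Proof.** Take a $\gamma$-configuration of size $k$. For $t>0$, let $n_t(\varepsilon)$ be the number of indices with $\ell_i(w(\varepsilon))>t$. By (7),

$$\frac{k\gamma}2\le\mathbb E\sum_{i:\,\varepsilon_i=1}\ell_i(w(\varepsilon))\le\frac{k\gamma}4+\int_{\gamma/2}^\infty\mathbb En_t\,dt.\tag{13}$$

Assign to $x\in K$ the pattern whose $i$-th entry is $1$ if $\ell_i(x)>t$, is $-1$ if $\ell_i(x)\le0$, and is $0$ otherwise. The set $H_t$ of these patterns shatters no set with more than $d_K(t/2)$ elements.

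In Lemma 2.3 take $a_1=1$ and $a_{-1}=0$. By (7), the product corresponding to the pattern of $w(\varepsilon)$ equals $2^{n_t(\varepsilon)}$. Jensen's inequality and (9), with $\theta=\gamma^2/(32t^2)$, give

$$(\log2)\,\mathbb En_t\le d_K(t/2)\log\frac{32t^2}{\gamma^2}+\frac{k\gamma^2}{32t^2},\qquad t\ge\gamma/2 .$$

Inserting this in (13), we find

$$k\gamma\Big(\frac{\log2}4-\frac1{16}\Big)\le\int_{\gamma/2}^\infty d_K(t/2)\log\frac{32t^2}{\gamma^2}\,dt .$$

The bracket exceeds $1/10$, and the substitution $t=s\gamma/2$ finishes the proof. □

**2.8.** For the lower bound we use the classical device of hiding independent signs.

**Lemma.** *Statement (III) holds.*

**Proof.** Let $m=\min\{d_K(\gamma),N+1\}$, and choose $\xi_i$ and $s_i$, $i\le m$, as in (3). Divide $[0,1)$ into $M=20(N+1)$ equal intervals. Give them independent uniform labels from $\{1,\dots,N+1\}$, and independently choose $\varepsilon\in\{-1,1\}^m$. On an interval with label $i\le m$ put

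$$g(\omega,x)=\gamma-\varepsilon_i(\langle\xi_i,x\rangle-s_i),$$

and put $g=0$ elsewhere. The point $x_\varepsilon$ solves this system.

By giving the method extra information, we may assume that it inspects exactly $N$ different intervals and learns their labels. These labels are independent and uniform. The expected number of labels $i\le m$ which it does not see is therefore $m(1-\frac1{N+1})^N\ge m/e$.

Given its observations and random choices, the labels of the other intervals and the signs belonging to unseen labels remain independent and uniform. The two possible constraints with label $i\le m$ add up to $2\gamma$, so at least one of them is at least $\gamma$ at $\hat x$. Averaged over our random systems,

$$\mathbb E\,v_\gamma(\hat x)\ge\Big(1-\frac NM\Big)\frac m{2e(N+1)}\ge\frac m{6(N+1)} .$$

At least one of the systems therefore satisfies (6). □

**2.9.** Let $N_K(\gamma,\alpha)$ be the least $N$ such that, on every probability space, some $N$-constraint method guarantees $\mathbb E\,v_\gamma(\hat x)\le\alpha$ for all systems satisfying $(A1)$–$(A3)$. Let $e_N(K)$ be the infimum of the bounds on $\mathbb E\,V(\hat x)$ which can be guaranteed in the same sense.

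**Corollary.** (i) *Let $0<\alpha<1/6$. For every $\gamma>0$ and $\eta>0$,*

$$N_K(\gamma,\alpha)\ge\frac{d_K(\gamma)}{6\alpha}-1,\qquad N_K(\gamma+\eta,\alpha)\le\frac C\alpha\,d_K(\gamma/4)\log\Big(1+\frac{2\Delta}\gamma\Big).$$

*In particular, $N_K$ is finite everywhere if and only if $d_K$ is finite everywhere.*

(ii) *Suppose that $d_K(\gamma)\asymp\gamma^{-r}$ as $\gamma\to0$, with $r>0$. If $r>1$, then $N_K(\gamma,\alpha)\asymp\gamma^{-r}/\alpha$ for small $\gamma$, uniformly in $\alpha<1/6$. If $r\ne1$, then*

$$e_N(K)\asymp N^{-\min\{1,1/r\}} .$$

**Proof.** For the upper bounds use the ADM with the dense-sequence solver of tolerance $\eta$, which depends only on the inspected constraints. Then (i) follows from (4) and (6).

If $r>1$, the right hand side of (5) is $O(\gamma^{-r}/(N+1))$. Taking $\eta=\gamma$ gives the order of $N_K$. Integrating $\min\{1,\gamma^{-r}/N\}$ over $\gamma$ and letting $\eta\to0$ gives $e_N(K)=O(N^{-1/r})$.

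If $r<1$, the right hand side of (4) has integral $O(1/N)$ over $(0,\Delta]$, and $v_\gamma=0$ for $\gamma>\Delta$.

The lower bounds on $e_N(K)$ follow from (6) and $V\ge\gamma v_\gamma$. Take $\gamma=N^{-1/r}$ if $r>1$, and a small fixed $\gamma$ if $r<1$. □

## 3. APPLICATIONS IN PARTICULAR BANACH SPACES

**3.1.** To apply Theorem 2.1 one has to estimate $d_K$. If $\xi_1,\dots,\xi_n$ are $\gamma$-shattered, then using (3) for two opposite sign vectors gives

$$2\gamma\sum_i|c_i|\le\sup_{x,x'\in K}\Big\langle\sum_ic_i\xi_i,\,x-x'\Big\rangle,\qquad c\in\mathbb R^n.\tag{14}$$

Recall that a space has *type* $\rho\in(1,2]$ with constant $T$ if $\mathbb E\|\sum\varepsilon_iy_i\|\le T(\sum\|y_i\|^\rho)^{1/\rho}$ for all finite families $(y_i)$. The *Kolmogorov width* $w_j(K)$ is the infimum of $\sup_{x\in K}\operatorname{dist}(x,E)$ over the subspaces $E$ of dimension at most $j$.

**Proposition.** *If $X^*$ has type $\rho$ with constant $T$ and $d_K(\gamma)\ge n\ge1$, then*

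$$\gamma\le3T\,w_{\lfloor n/2\rfloor}(K)\,n^{1/\rho-1}.$$

**Proof.** Let $\xi_1,\dots,\xi_n$ be $\gamma$-shattered and let $\dim E\le n/2$. The vectors $c$ for which $\sum c_i\xi_i$ vanishes on $E$ form a subspace of dimension at least $n/2$. Let $P$ be the orthogonal projection onto it, and take $c=PG$, where $G$ is a standard Gaussian vector. Then

$$\mathbb E\sum_i|c_i|=\sqrt{2/\pi}\sum_i\sqrt{P_{ii}}\ge\sqrt{2/\pi}\,\operatorname{tr}P\ge n/3 .$$

Since $G-PG$ is centered and independent of $PG$,

$$\mathbb E\Big\|\sum_ic_i\xi_i\Big\|\le\mathbb E\Big\|\sum_iG_i\xi_i\Big\|\le T\,\mathbb E\Big(\sum_i|G_i|^\rho\Big)^{1/\rho}\le Tn^{1/\rho}.$$

The right hand side of (14) is at most $2\|\sum c_i\xi_i\|\sup_{x\in K}\operatorname{dist}(x,E)$. Take expectations, and then the infimum over $E$. □

**3.2.** Suppose that $X$ is uniformly convex, as in [5]. Then both $X$ and $X^*$ have some type $\rho>1$, with some constant $T$ (see [19]). Proposition 3.1 and (5) give $\mathbb E\,V(x^N)=O(N^{1/\rho-1})$ for every solver. These bounds are summable along $N=2^j$, so $V(x^{2^j})\to0$ almost surely. Since $V$ is convex and continuous, almost surely every weak accumulation point of $\{x^{2^j}\}$ solves (1). Thus the ADM yields these two conclusions of [5] with no hypothesis on a Bregman distance.

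In such a space one may replace (2) by the average $\tilde x$ of the points $x_A$ for $M$ independent uniformly chosen sets $A$. Symmetrization gives $\mathbb E\|\tilde x-x^N\|\le T\Delta M^{1/\rho-1}$. By $(A2)$ and Markov's inequality,

$$\mathbb E\,v_{2\gamma}(\tilde x)\le\mathbb E\,v_\gamma(x^N)+T\Delta M^{1/\rho-1}/\gamma .$$

Two further remarks hold in any $X$. First, if $g(\omega,z)\le-\gamma$ a.e. for some $z\in K$, one can run the ADM on $g+\gamma$. Then (4) bounds the expected measure of the original constraints which are violated at all. Second, if the solver minimizes a convex objective $F$ over each subsystem, then $F(x^N)\le F(z)$ almost surely for each solution $z$. Thus (4) also applies to the scenario programs of [6].

**3.3.** In Lebesgue spaces, the gain due to smoothness of the solution multiplies the gain due to the geometry of the norm.

**Proposition.** *Let $1<p<\infty$, let $m\ge0$ and $\nu\ge1$ be integers, and let $K$ be the unit ball of $\mathcal W^{m,p}((0,1)^\nu)$ in $X=\mathcal L^p((0,1)^\nu)$. Then, as $\gamma\to0$,*

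$$d_K(\gamma)\asymp\gamma^{-1/\kappa},\qquad\kappa=\frac m\nu+\frac1{\max\{2,p\}} .$$

**Proof.** Let $p'$ be the conjugate exponent. The space $X^*$ has type $\min\{2,p'\}$. Piecewise polynomial approximation [3] gives $w_j(K)=O((j+1)^{-m/\nu})$. The upper bound now follows from Proposition 3.1.

For the lower bound, divide the cube into $n=2^{j\nu}$ equal cubes. Place in each a rescaled copy of a fixed smooth bump, normalized in $\mathcal L^p$. The span $E_n$ of these bumps is isometric to $\ell_p^n$. The set $K$ contains the ball of $E_n$ of radius $cn^{-m/\nu}$, with $c>0$ independent of $n$. By the Hahn–Banach theorem, it suffices to find $n$ functionals which are $n^{-1/\max\{2,p\}}$-shattered by the unit ball of $\ell_p^n$.

For $p\ge2$, take the coordinate functionals and $x_\varepsilon=n^{-1/p}\varepsilon$. For $p<2$, let $h_1,\dots,h_n$ be the rows of a Hadamard matrix, and take

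$$\xi_i=n^{-1/p'}h_i,\qquad x_\varepsilon=n^{-1/p-1/2}\sum_i\varepsilon_ih_i .$$

Then $\|\xi_i\|_{p'}=1$, $\|x_\varepsilon\|_p\le n^{1/p-1/2}\|x_\varepsilon\|_2=1$ and $\langle\xi_i,x_\varepsilon\rangle=n^{-1/2}\varepsilon_i$. □

Fix $\alpha<1/6$. Outside a set of constraints of expected measure $\alpha$, the ADM therefore reaches the tolerance $O(N^{-\kappa})$ if $\kappa<1$, and $O((\log N/N)^\kappa)$ if $\kappa\ge1$. No method can guarantee a smaller order than $N^{-\kappa}$. For $\kappa\ne1$, the optimal mean violation has order $N^{-\min\{1,\kappa\}}$.

Averaging is essential here, as the construction of Feldman [10] shows. Let $p=2$. For some $n=O(N)$, the space $E_n$ contains $2^{N+1}$ unit vectors $y_j$ with pairwise inner products at most $1/2$. Put $a=cn^{-m/\nu}$, let $\omega$ be a uniformly chosen set of indices $j$, and define

$$g(\omega,x)=\max\big(\{0\}\cup\{\langle y_j,x\rangle-a/2:j\in\omega\}\big).$$

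The origin is a solution. With probability at least $1-e^{-2}$, some $j$ belongs to none of the $N$ sampled sets. Then $ay_j\in K$ solves the sampled system, although $v_{a/2}(ay_j)=1/2$. A single discretization can thus have error of order $N^{-m/\nu}$, whereas $\kappa=m/\nu+1/2$.

**3.4.** The next set is not weakly compact, and it cannot be covered by finitely many balls of radius less than $1/2$.

**Proposition.** *Let $K\subset X=C[0,1]$ consist of the nondecreasing functions with values in $[0,1]$. Then $\lfloor1/(2\gamma)\rfloor\le d_K(\gamma)\le4/\gamma$.*

**Proof.** At points $t_1<\dots<t_n$, a function in $K$ can take the values $(2i-1+\varepsilon_i)/(2n)$ for any signs $\varepsilon_i$. This gives the lower bound.

Conversely, let the signed measures $\xi_1,\dots,\xi_n$ be $\gamma$-shattered. Put

$$F_c(t)=\sum_ic_i\,\xi_i([t,1]),\qquad W(t)=\sum_i|\xi_i|([t,1])\in[0,n].$$

For $x\in K$ we have $\langle\sum c_i\xi_i,x\rangle=x(0)F_c(0)+\int F_c\,dx$, which is at most $\sup|F_c|$ in absolute value.

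Choose one point $t_j$ in each nonempty set $\{t:2j<W(t)\le2j+2\}$, $j\ge1$. There are fewer than $n/2$ such points. Let $c$ be an extreme point of

$$\{c\in[-1,1]^n:F_c(t_j)=0\text{ for all }j\}.$$

At least $n/2$ coordinates of $c$ are $\pm1$. Also $|F_c(t)|\le W(t)$ and $|F_c(t)-F_c(t')|\le|W(t)-W(t')|$, so $\sup|F_c|\le2$. Now (14) gives $\gamma n\le4$. □

Consequently, for arbitrary convex constraints on a monotone function which are 1-Lipschitz in the uniform norm, $O(\alpha^{-1}\gamma^{-1}\log(1/\gamma))$ sampled constraints suffice as $\gamma\to0$. Order $\alpha^{-1}\gamma^{-1}$ is necessary for $\alpha<1/6$.

**3.5.** We close with an example showing that the logarithm in (4) is really present for the ADM with an arbitrary solver. Let $K=[0,1]^m$ with the maximum norm, let $\mu$ be uniform on $\{1,\dots,m\}$, and let $g(j,x)=x_j$. By (14), shattered functionals are linearly independent, so $d_K\le m$.

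Let the solver return $0$ in the sampled coordinates and $1$ in the others. If $j$ occurs $n_j$ times in the sample, then $x^N_j=2^{-n_j}$. For $N=ml$, at least half of the indices have $n_j\le2l$. With $\gamma=4^{-l}$ we get $v_\gamma(x^N)\ge1/2$, while the right hand side of (4) is bounded by an absolute constant for all $m,l\ge1$.

Thus (4) is sharp for the ADM up to a constant factor. We do not know whether some other method avoids the logarithm for every $K$.
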